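# Hybrid Inverse Reinforcement Learning without Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model fit on both expert and learner data lets inverse reinforcement learning (IRL) avoid exploration in any MDP. The known guarantee asks the model to predict the whole next observation, whereas many world models predict only a latent code. We determine how the cost of exploration depends on what is predicted. With $A$ actions and horizon $H$, a model that predicts only its own latent can require $\Omega(A^{H-2})$ interactions, even with known latent dynamics, arbitrarily many demonstrations and arbitrary resets. If the model can jointly predict the next latents of any $k$ candidate encoders given their current values, the cost falls to $A^{H/k}$, up to polynomial factors. If it can do so from its own latent alone, the cost falls to $A^{1/k}$. We prove lower bounds with matching exponents. In particular, having each encoder predict the others one at a time already gives polynomial sample complexity, with no rank, coverability or policy-realizability assumption. Both upper bounds come from one algorithm, which plans against the least favorable of $k$ randomly drawn hypotheses.

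## 1. Introduction

World models come in two broad kinds. *Generative* models predict the next observation. *Latent* models encode the observation and predict only the next code (Gelada et al., 2019; Schwarzer et al., 2021; Hansen et al., 2022). The second kind is attractive because most of an observation is hard to predict and irrelevant to the task.

The theory of model-based hybrid IRL covers the first kind. Ren et al. (2024) reduce IRL to *expert-competitive* RL and give two reset-free algorithms. The model-free `HyPE` relies on low bilinear rank, a structural condition under which exploration is already statistically tractable. The model-based `HyPER` needs no such condition, but its guarantee is stated in terms of the error in predicting the full next state. This leads to our main question: *how much must a world model predict for demonstrations to replace exploration?*

One might expect a correct latent model to be enough, since it suffices for optimal planning. The difficulty is that the encoder must also be learned. Many encoders can agree on every expert trajectory and disagree elsewhere. The expert may stay where they agree, while no individual latent model can tell which actions keep it there. We therefore ask a more specific question: *what must the candidate encoders predict about one another?*

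Our main observation is that ***planning against the worst of $k$ random hypotheses takes the $k$-th root of the cost of exploration.*** Such a plan can fail only where all $k$ hypotheses are wrong together, and a failure there tends to refute many hypotheses at once.

We make three contributions.

**1. We prove that self-prediction does not remove exploration.** Exponentially many interactions can be necessary even when the reward and latent dynamics are known, the expert is optimal, and the learner can reset anywhere.

**2. We derive `HyPEC`, a reset-free hybrid IRL algorithm for latent world models.** It competes with an arbitrary expert in an arbitrary MDP. Its interaction cost scales as $A^{H/k}$ or $A^{1/k}$, depending on what the prediction heads are allowed to read.

**3. We show that both exponents are optimal.** The lower bounds also show that, in these settings, neither the demonstrations nor the interaction can be dispensed with.

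Our results concern sample complexity. We make no claim of computational efficiency.

## 2. Related Work

**Hybrid Reinforcement Learning.** Fitting a model on expert and learner data is due to Ross & Bagnell (2012) and was refined by Vemula et al. (2023). Our Lemma 3.4 follows their two telescoping sums. Song et al. (2023) analyze hybrid Q-learning under Bellman completeness and low bilinear rank. Zhou et al. (2023) and Moulin et al. (2025) avoid rank conditions by assuming that the critic class can evaluate the learner's policies. Those policies combine a number of critics that grows with the desired accuracy, and a model of low order need not be able to evaluate them.

**Learning with Latent Dynamics.** The closest work is Amortila et al. (2024). They show that, without demonstrations, rich observations can make even known latent dynamics intractable. They also give a guarantee for self-predictive learning under coverability and *mismatch completeness*, a condition that lets the true latent predict the output of every other encoder. We show that demonstrations do not overcome the hardness of latent dynamics in general, but that they do replace coverability under a condition of this type (Theorem 3.6).

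**Lower Bounds with Expert Data.** Liu et al. (2026) prove that realizability and Bellman completeness do not suffice for offline RL under partial coverage. Viano et al. (2026) prove that realizing the expert's value function does not suffice for offline imitation, although it does with expert queries. Our lower bound also allows generative access to the environment.

**Ensembles and Posterior Sampling.** Redrawing an ensemble member at each step appears in Chua et al. (2018), and minimizing over a random subset of critics appears in Chen et al. (2021). The case $k=1$ of Lemma 3.3 is the decoupling argument of Russo & Van Roy (2016) and Zhang (2022), in the coverability form of Xie et al. (2023). To our knowledge, the $k$-th root is new. Our estimator combines pairwise tests in the style of Le Cam and Birgé with a standard likelihood martingale (Zhang, 2006). Our hard instances use the secret sharing scheme of Shamir (1979).

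## 3. Hybrid Inverse RL with Latent World Models

### 3.1 What a World Model Predicts

We consider an MDP with horizon $H$, a countable observation space $\mathcal X$, $A$ actions and an unknown kernel $P$. Observations include the time step. The unknown reward $r$ belongs to a finite class $\mathcal F_r$ of $[0,1]$-valued functions and is never observed. We write $J(\pi,f)=\mathbb E_\pi\sum_{h=1}^H f(x_h,a_h)$, and $d_h^\pi$ for the law of $(x_h,a_h)$.

The learner receives $N$ independent trajectories, with actions, from an arbitrary expert $\pi_E$. It may also run episodes from the initial distribution. There is no policy class.

The learner has a finite class $\mathcal M$ of hypotheses. Each $m\in\mathcal M$ has an encoder $\phi_m:\mathcal X\to\mathcal Z$, with $\mathcal Z$ countable. Every encoder retains the time step and the reward features, so that each $f\in\mathcal F_r$ is a known $[0,1]$-valued function of $(\phi_m(x),a)$.

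A *committee* is a tuple $C=(m_1,\dots,m_k)\in\mathcal M^k$. Its latent is
$$C(x)=(\phi_{m_1}(x),\dots,\phi_{m_k}(x)).$$
Let $P_C(\cdot\mid x,a)$ be the law of $C(x')$ when $x'\sim P(\cdot\mid x,a)$.

**Definition 3.1.** A class has *order $k$* if each $m$ supplies, for every committee $C$, a prediction $m_C(\cdot\mid x,a)$ of $C(x')$. It is *realizable* if some $m^\star\in\mathcal M$ satisfies $m^\star_C=P_C$ for every $C$. It is

- **co-predictive** if $m_C$ reads $x$ only through $\phi_m(x)$ and $C(x)$;
- **cross-predictive** if $m_C$ reads $x$ only through $\phi_m(x)$.

A class is **self-predictive** if each $m$ predicts $\phi_m(x')$ from $(\phi_m(x),a)$. Realizability then asks only that one hypothesis does this correctly.

Predictions are defined for all values of their latent arguments. Cross-predictive classes are co-predictive, and co-predictive classes are self-predictive.

Co-prediction suits recurrent encoders and persistent distractors, where a wrong encoder carries state of its own. Cross-prediction suits Block MDPs, where the true latent determines the law of the next observation. Generative models are the special case in which every encoder is the identity. They are cross-predictive of every order.

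Following Ren et al. (2024), we seek an *expert-relative regret oracle* ($\mathsf{ERROr}$). In each round it receives a reward $f_t$ and returns a policy $\pi_t$, and it must keep $\sum_t [J(\pi_E,f_t)-J(\pi_t,f_t)]$ small.

### 3.2 The Limits of Self-Prediction

One construction gives all of our lower bounds. A *query* returns a sample of $P(\cdot\mid x,a)$ at any pair the learner chooses, so an episode costs at most $H$ queries.

**Theorem 3.2.** *Let $q$ be a prime power, let $A\ge2$ and $k,n\ge1$ satisfy $A^n=q^k$, and set $H=n+2$. For every $N$ there is a family of MDPs with the following properties.*

1. *The MDPs share a known reward and a realizable co-predictive class of order $k$ and size $q$. Each has a deterministic optimal expert.*
2. *Any learner with $N$ demonstrations and at most $q/(8k)-1$ queries has $\mathbb E[J(\pi_E,r)-J(\hat\pi,r)]\ge 1/4$ on some member of the family.*

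*If $n=1$, the class is cross-predictive. If $k=1$, all hypotheses have the same latent dynamics.* (Proof in Appendix A.1.)

The first action leads either to a region where one action sequence satisfies every hypothesis, or to a region where each sequence satisfies at most $k$ of them. Any $k$ latents have the same joint law in the two regions. The expert knows which first action to take, but the learner cannot generalize that choice from the demonstrations.

Taking $k=1$ shows that self-predictive models need $\Omega(A^{H-2})$ queries, although $\log|\mathcal M|\le H\log A$. The same instance has a realizable, Bellman complete critic class of size $q$ (Appendix A.1). Hence the rank assumption behind `HyPE` cannot simply be deleted either.

### 3.3 Planning by Committee

Suppose we act on a single random hypothesis. It may lead us to a place where it alone is wrong, so that the episode refutes only that hypothesis. The next lemma quantifies how a committee helps. The left side is an error shared by the members who chose the outcome. The right side is the error of an independent hypothesis, which is what drives learning.

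**Lemma 3.3 (Committee decoupling).** *Let $C=(m_1,\dots,m_k)$ have independent entries with law $\rho$. Let $Y$ be a discrete random variable with law $p$. Suppose that $\Pr(Y=y\mid C)\le\lambda(y)$ for all $y$ and $C$, where $\sum_y\lambda(y)\le K$. Then, for any bounded $e\ge0$,*
$$\mathbb E\Big[\min_i e(m_i,Y)\Big]\le\sqrt{K^{1/k}\;\mathbb E_{y\sim p}\,\mathbb E_{m\sim\rho}\,e(m,y)^2}.$$

*Proof.* Put $s(y)^2=\mathbb E_{m\sim\rho}e(m,y)^2$. By independence,
$$\mathbb E_C\Big[\min_i e(m_i,y)^{2k}\Big]\le\mathbb E_C\prod_i e(m_i,y)^2=s(y)^{2k}.$$
Also, $\mathbb E_C[\Pr(Y=y\mid C)^{2k/(2k-1)}]\le\lambda(y)^{1/(2k-1)}p(y)$. Hölder's inequality with exponents $2k/(2k-1)$ and $2k$ therefore gives
$$\mathbb E_C\Big[\Pr(Y=y\mid C)\min_i e(m_i,y)\Big]\le\lambda(y)^{\frac1{2k}}\,p(y)^{1-\frac1{2k}}\,s(y).$$
Summing over the support of $p$ and applying Cauchy–Schwarz bounds the left side of the lemma by
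$$\Big(\sum_y\lambda(y)^{\frac1k}p(y)^{1-\frac1k}\Big)^{1/2}\Big(\sum_y p(y)s(y)^2\Big)^{1/2}.$$
The first sum is at most $K^{1/k}$, again by Hölder's inequality. ∎

We now define the planner for a reward $f$ and a distribution $\rho$ over hypotheses. An episode begins with a committee drawn from $\rho^k$. The *successor* $C'$ of a committee $C$ is chosen as follows.

- For co-predictive classes, $C'=C$. We set $K=A^H$.
- For cross-predictive classes, $C'$ is a fresh draw from $\rho^k$. We set $K=A$.

Starting from $V_{H+1}=0$, define
$$V_h^C(z)=\max_a\;\min_{i\le k}\Big\{f(z,a)+\mathbb E_{C'}\,\mathbb E_{z'\sim (m_i)_{C'}(\cdot\mid z,a)}V_{h+1}^{C'}(z')\Big\}.\tag{1}$$
Here $f(z,a)$ is computed from the first member's latent, and the expectation is omitted when $h=H$. By Definition 3.1, each prediction in (1) depends only on $z$ and $a$. Planning thus takes place entirely in latent space, and $V_h^C\in[0,H]$.

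The *committee policy* plays a maximizer of (1) at $z=C_h(x_h)$ and then replaces $C_h$ by its successor.

We call the expression in braces the *backup* of member $m_i$. The *true backup* is the same expression with $P_{C'}(\cdot\mid x,a)$ in place of the prediction. The following lemma does not assume realizability.

**Lemma 3.4.** *Suppose that, in every committee containing $m$, the backup of $m$ at $(x,a)$ is within $H\epsilon_m(x,a)$ of the true backup. Then the committee policy $\pi$ satisfies*
$$J(\pi_E,f)-J(\pi,f)\le H\sum_{h=1}^{H-1}\left(\sqrt{k\,\mathbb E_{d_h^{\pi_E}}\mathbb E_{m\sim\rho}\epsilon_m^2}+\sqrt{K^{1/k}\,\mathbb E_{d_h^{\pi}}\mathbb E_{m\sim\rho}\epsilon_m^2}\right).$$

*Proof.* Let $U_h(x,C)=V_h^C(C(x))$. The true backup is
$$B_h(x,a,C)=f(x,a)+\mathbb E\,U_{h+1}(x',C').$$
By (1), every action $a$ satisfies
$$U_h(x,C)\ge B_h(x,a,C)-H\max_i\epsilon_{m_i}(x,a),\tag{2}$$
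and the committee's chosen action satisfies
$$U_h(x,C)\le B_h(x,a,C)+H\min_i\epsilon_{m_i}(x,a).\tag{3}$$
There is no error at step $H$.

Run the expert alongside an independent sequence of committees. Each $C_h$ has law $\rho^k$, and $\max_i\epsilon_{m_i}\le(\sum_i\epsilon_{m_i}^2)^{1/2}$. Telescoping (2) gives
$$\mathbb E\,U_1\ge J(\pi_E,f)-H\sum_{h<H}\sqrt{k\,\mathbb E_{d_h^{\pi_E}}\mathbb E_{m\sim\rho}\epsilon_m^2}.$$
Telescoping (3) along the learner's trajectory gives
$$\mathbb E\,U_1\le J(\pi,f)+H\sum_{h<H}\mathbb E_\pi\min_i\epsilon_{m_i}(x_h,a_h),$$
where $m_1,\dots,m_k$ are the members of $C_h$.

It remains to apply Lemma 3.3 with $C=C_h$ and $Y=(x_h,a_h)$.

- In the cross-predictive case, $C_h$ is independent of $x_h$. We take $\lambda(x,a)=\Pr_\pi(x_h=x)$, which has total mass $A$.
- In the co-predictive case, we take $\lambda=A^h d_h^{\mathrm{unif}}$, where $\mathrm{unif}$ plays uniformly random actions. This dominates $d_h^{\pi'}$ for every policy $\pi'$ and has total mass $A^h\le A^H$. ∎

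Lemma 3.4 gives the two sources of data separate jobs. Accuracy on the demonstrations keeps the minimum in (1) from falling below the expert's value. Accuracy on the learner's own episodes ensures that the planned value is actually attained.

### 3.4 `HyPEC`: Hybrid Policy Emulation by Committee

We next make both errors small. Write $D(p,p')=1-\sum_z\sqrt{p(z)p'(z)}$ for the squared Hellinger distance, and recall that $\mathrm{TV}^2\le2D$. Set
$$L=\ln\big(8H|\mathcal M||\mathcal F_r|/\delta\big).$$

We compare two hypotheses on the target where they disagree most. For each pair $m,m'$ and each $(x,a)$, fix a committee $C_{m,m'}(x,a)=C_{m',m}(x,a)$ that maximizes $D\big(m_C(\cdot\mid x,a),m'_C(\cdot\mid x,a)\big)$. Define
$$\Lambda_h(m;m')=\prod_{(x,a,x')}m_C\big(C(x')\mid x,a\big),\qquad C=C_{m,m'}(x,a),$$
where the product runs over all step-$h$ transitions so far, from the expert and the learner. To *prune* is to remove, permanently, every $m$ for which
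$$\Lambda_h(m';m)>e^{2L}\Lambda_h(m;m')\quad\text{for some }m'\in\mathcal M\text{ and }h<H.$$

> **Algorithm 1: Hybrid Policy Emulation by Committee (`HyPEC`)**
>
> **Input:** demonstrations, classes $\mathcal M$ and $\mathcal F_r$, number of episodes $T$.
>
> Set $S=\mathcal M$ and prune $S$ on the demonstrations. Let $\hat J_E(f)$ be their average return under $f$. Set $\nu_1=\mathrm{Unif}(\mathcal F_r)$ and $\eta=\sqrt{2\ln|\mathcal F_r|/T}$.
>
> **For** $t=1,\dots,T$:
> 1. *Plan.* Let $\pi_t$ be the committee policy for $f_t=\mathbb E_{f\sim\nu_t}f$ and $\rho_t=\mathrm{Unif}(S)$.
> 2. *Update the model.* Run $\pi_t$ for one episode, then prune $S$.
> 3. *Update the reward.* Let $G_t(f)$ be $\hat J_E(f)$ minus the episode's return under $f$. Set $\nu_{t+1}(f)\propto\nu_t(f)e^{\eta G_t(f)/H}$.
>
> **Return** the uniform mixture $\bar\pi$ of $\pi_{1:T}$.

If $S$ becomes empty, the algorithm acts arbitrarily. We show that this is unlikely.

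**Theorem 3.5 (`HyPEC` performance bound).** *Let $\mathcal M$ be a realizable class of order $k$. Set $K=A^H$ if it is co-predictive and $K=A$ if it is cross-predictive. For every MDP and every expert, with probability at least $1-\delta$,*
$$\max_{f\in\mathcal F_r}\big[J(\pi_E,f)-J(\bar\pi,f)\big]\le 4H^2\sqrt{\frac{kL}{N}}+7H^2L\sqrt{\frac{K^{1/k}}{T}}.$$
*Moreover, steps 1 and 2 form an $\mathsf{ERROr}$. For any adaptively chosen rewards $f_t\in\mathrm{conv}(\mathcal F_r)$, with probability at least $1-\delta/8$,*
$$\sum_{t=1}^T\big[J(\pi_E,f_t)-J(\pi_t,f_t)\big]\le2H^2T\sqrt{kL/N}+4H^2L\sqrt{K^{1/k}T}.\tag{4}$$
(Proof in Appendix A.2.)

Thus a gap of $\varepsilon$ needs $O(kH^4L/\varepsilon^2)$ demonstrations and $O(K^{1/k}H^4L^2/\varepsilon^2)$ episodes. Neither count depends on the number of observations or latent states.

Definition 3.1 asks one hypothesis to be correct for all targets. For cross-prediction, we can instead let every target have an unrelated head.

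**Theorem 3.6 (Separate heads).** *Let $\Phi$ be a finite set of encoders that retain the time step and reward features. For each $C\in\Phi^k$, suppose we are given at most $M$ heads $\mathcal Z\times\mathcal A\to\Delta(\mathcal Z^k)$. Assume there is $\phi^\star\in\Phi$ such that, for every $C$, one of these heads maps $(\phi^\star(x),a)$ to $P_C(\cdot\mid x,a)$ for all $(x,a)$.*

*Set $L'=\ln(8HM|\Phi|^{k+1}|\mathcal F_r|/\delta)$. Then a variant of `HyPEC` satisfies, with probability at least $1-\delta$,*
$$\max_{f\in\mathcal F_r}\big[J(\pi_E,f)-J(\bar\pi,f)\big]\le4H^2\sqrt{kL'/N}+8H^2\sqrt{A^{1/k}L'^3/T}.$$
(Proof in Appendix A.3.)

For $k=1$, this assumption is the counterpart of the mismatch completeness of Amortila et al. (2024). No coverability coefficient appears in the bound.

### 3.5 Choosing a World Model

The table collects our results. Upper bounds omit factors polynomial in $H$, $L$ and $1/\varepsilon$. Lower bounds omit constants and hold for the parameters allowed in Theorem 3.2.

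| The model predicts | Episodes that suffice | Queries that are necessary |
|---|---|---|
| Its own latent | — | $A^{H-2}$ |
| Any $k$ latents, given their current values | $A^{H/k}$ | $A^{(H-2)/k}/k$ |
| Any $k$ latents, from its own latent | $A^{1/k}$ | $A^{1/k}/k$ |
| The whole observation | no dependence on $A$ | — |

If wrong encoders carry state of their own, the model must predict many of them jointly. With binary actions, polynomial interaction is possible exactly when $k=\Omega(H/\log H)$. (For the lower bound, round $n$ down to a multiple of $k$ and pad the horizon.)

If the true latent screens off the past, order one already gives polynomial interaction. Order $\lceil\log_2A\rceil$ makes $A^{1/k}\le2$, and so recovers the main statistical benefit of a generative model. The assumption is still much weaker. The instances of Theorem 3.2 have a latent class of size $q$, while any generative class that realizes all of them has log-size growing linearly in $N$.

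Finally, these settings need both sources of data. With a realizable generative model, offline pessimism already competes with the expert (Uehara & Sun, 2022). Under low bilinear rank, online RL needs no demonstrations (Du et al., 2021). For cross-predictive models with $A^{1/k}\ge8k$, in contrast, Theorem 3.2 shows that no number of demonstrations removes the need to interact. Without demonstrations, a combination lock with the identity encoder has $\log|\mathcal M|\le H\log A$ and needs exponentially many episodes.

## 4. Conclusion

Hybrid IRL does not need a model of the observations, but it needs more than a model of one latent state. What matters is whether the candidate representations can predict one another. Joint prediction of $k$ of them takes the $k$-th root of the exploration cost, and no algorithm can improve the exponent.

Our analysis assumes finite classes, exact realizability, action-labeled demonstrations and reward features shared by all encoders. The polynomial factors are not optimized, and pruning enumerates hypotheses and committees. Lemma 3.4 holds for any ensemble and any training procedure, so replacing pruning with a computationally efficient estimator is a natural next step.

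## Appendix A. Proofs

### A.1 Proof of Theorem 3.2

**The MDPs.** Since $A^n=q^k$, we can identify sequences of $n$ actions with polynomials over $\mathbb F_q$ of degree less than $k$. Let $I=8(N+q)$. An instance is specified by $\theta^\star\in\mathbb F_q$ and a function $\sigma:[I]\to\mathcal A$. An episode proceeds as follows.

1. The first observation is a uniformly random context $j\in[I]$.
2. After action $a_1$, the environment sets $y=\mathbf 1\{a_1\ne\sigma(j)\}$. It draws a uniformly random polynomial $c$ of degree less than $k$ and sets $b(X)=c(X)+yX^k$. The next observation is $(j,a_1,b)$.
3. The next $n$ actions spell a polynomial $w$. Each but the last is appended to the observation.
4. After the last of these actions, the observation is the single bit $\mathbf 1\{w(\theta^\star)=b(\theta^\star)\}$.

The reward at step $H=n+2$ is this bit, and all other rewards are zero. The expert plays $a_1=\sigma(j)$, so that $b=c$, and then spells $w=b$. Elsewhere it acts optimally. Its return is always $1$.

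**The class.** There is one hypothesis for each $\theta\in\mathbb F_q$. Its encoder replaces $b$ by $b(\theta)$ and keeps everything else. For a committee $(\theta_1,\dots,\theta_k)$, hypothesis $\theta$ predicts as follows.

- At step $1$, it copies $(j,a_1)$ and predicts the values $c(\theta_1),\dots,c(\theta_k)$ of a uniformly random $c$.
- At steps $2,\dots,n$, it copies the committee's current latent and appends the action.
- At step $n+1$, it predicts the bit $\mathbf 1\{w(\theta)=b(\theta)\}$, using its own latent.

The first prediction is correct for both values of $y$. Indeed, on at most $k$ distinct points, $X^k$ agrees with some polynomial of degree less than $k$, and adding that polynomial to $c$ preserves its law. The second prediction is always correct, and the third is correct when $\theta=\theta^\star$.

The class is therefore realizable and co-predictive. If $n=1$, the middle steps are absent and it is cross-predictive. If $k=1$, then $w$ is a constant, so the latent dynamics do not depend on $\theta$.

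**The bound.** Draw $\theta^\star$ and $\sigma$ uniformly and independently. Run a learner that makes at most $B\le q/(8k)-1$ queries, and then run its output policy for one test episode.

Call a step-$(n+1)$ transition with $w\ne b$ a *probe*. A probe returns $1$ exactly when $\theta^\star$ is a root of $w-b$. This is a nonzero polynomial of degree at most $k$, so it has at most $k$ roots. No other transition depends on $\theta^\star$, and the demonstrations contain no probes.

Consider a modified run in which every probe returns $0$. This run is independent of $\theta^\star$ and contains at most $B+1$ probes. The real run can be coupled to agree with it unless $\theta^\star$ is one of at most $k(B+1)$ roots. That event has probability at most $k(B+1)/q\le1/8$.

In the modified run, the test episode earns reward only if $w=b$. This forces $y=0$, and hence $a_1=\sigma(j)$. Training involves the value of $\sigma$ on at most $N+B$ contexts, so the test context is among them with probability at most $(N+B)/I\le1/8$. Otherwise $\sigma(j)$ is uniform and independent of $a_1$.

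The expected return is thus at most $1/8+1/8+1/A\le3/4$. Averaging yields an instance with expected gap at least $1/4$. ∎

**The critic class for $k=1$.** Define $Q^\theta$ to be $1$ at step $1$ and the observed bit at step $H$. At steps $2,\dots,n+1$, let it indicate whether the actions from step $2$ on, including the current one, form a prefix of the sequence that spells $b(\theta)$. The Bellman optimality backup of $Q^\theta_{h+1}$ is $Q^\theta_h$ for $h\le n$, and it is $Q^{\theta^\star}_h$ for $h=n+1$. This class of size $q$ is Bellman complete and contains the optimal $Q$-function.

### A.2 Proof of Theorem 3.5

Define
$$\mathrm{err}_m(x,a)=\max_C D\big(m_C(\cdot\mid x,a),P_C(\cdot\mid x,a)\big),$$
and let $S_t$ be the set $S$ at the start of round $t$.

**Lemma A.1.** *With probability at least $1-H|\mathcal M|e^{-L}$, the hypothesis $m^\star$ is never removed, and for all $t$, all $h<H$ and all $m\in S_t$,*
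$$N\,\mathbb E_{d_h^{\pi_E}}\mathrm{err}_m+\sum_{s<t}\mathbb E_{d_h^{\pi_s}}\mathrm{err}_m\le2L.$$

*Proof.* Fix $m$ and $h$. List the trajectories with the demonstrations first. Let $u_i$ be the conditional expectation of $\mathrm{err}_m(x_h,a_h)$ in trajectory $i$, given the earlier trajectories. Let $R_i$ be the factor that trajectory $i$ contributes to $\Lambda_h(m;m^\star)/\Lambda_h(m^\star;m)$. Its denominator is almost surely positive.

The committee $C_{m,m^\star}(x_h,a_h)$ is determined before $x_{h+1}$ is drawn, and it attains the maximum defining $\mathrm{err}_m$. Hence
$$\mathbb E\big[\sqrt{R_i}\mid\text{earlier trajectories}\big]=1-u_i\le e^{-u_i}.$$
It follows that $\prod_{i\le l}\sqrt{R_i}\,e^{u_i}$ is a nonnegative supermartingale in $l$. By Ville's inequality, it stays below $e^L$ with probability at least $1-e^{-L}$. Take a union bound over $m$ and $h$.

On the resulting event, $\prod_iR_i\le e^{2L}$ at all times, so $m^\star$ is never removed. Any $m$ that survives a pruning step has $\prod_iR_i\ge e^{-2L}$, which gives $\sum_iu_i\le2L$. ∎

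**Lemma A.2.** *If $\rho_1,\rho_2,\dots$ are uniform on nested, decreasing, nonempty subsets of a finite set $\Omega$, then $\sum_{\omega\in\Omega}\max_t\rho_t(\omega)\le1+\ln|\Omega|$.*

*Proof.* Order the elements from longest to shortest survival. Whenever the $i$-th element is present, so are the first $i$ elements, and its weight is at most $1/i$. Summing over $i$ proves the claim. ∎

**The oracle guarantee.** Work on the event of Lemma A.1, which fails with probability at most $\delta/8$. Since values lie in $[0,H]$ and $\mathrm{TV}^2\le2D$, Lemma 3.4 applies with $\epsilon_m=\sqrt{2\,\mathrm{err}_m}$.

On the expert's distribution, every surviving $m$ has $\mathbb E_{d_h^{\pi_E}}\epsilon_m^2\le4L/N$.

On the learner's distribution, apply Lemma A.1 at the last round in which $m$ is present, and bound that round's error by $1$. This gives
$$\sum_{t:\,m\in S_t}\mathbb E_{d_h^{\pi_t}}\mathrm{err}_m\le2L+1.$$
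By Lemma A.2 and $L\ge1$,
$$\sum_{t=1}^T\mathbb E_{d_h^{\pi_t}}\mathbb E_{m\sim\rho_t}\epsilon_m^2\le2(2L+1)\sum_m\max_t\rho_t(m)\le2(2L+1)(1+L)\le12L^2.$$
Summing Lemma 3.4 over $t$ and applying Cauchy–Schwarz proves (4).

**The performance bound.** This step is the reduction of Ren et al. (2024), with sampled returns. Since $G_t/H\in[-1,1]$, the regret bound for exponential weights gives, for every $f\in\mathcal F_r$,
$$\sum_tG_t(f)\le\sum_tG_t(f_t)+H\sqrt{2TL}.$$

By Hoeffding's inequality, $|\hat J_E(f)-J(\pi_E,f)|\le H\sqrt{L/(2N)}$ for all $f\in\mathcal F_r$, and hence for their mixtures, except with probability $\delta/4$.

By the Azuma–Hoeffding inequality, the sum of the $T$ episode returns is within $H\sqrt{TL/2}$ of the sum of their conditional means. This holds simultaneously for every fixed $f$ and for the sequence $(f_t)$, except with probability $\delta/2$.

Combining these three facts,
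$$J(\pi_E,f)-J(\bar\pi,f)\le\frac1T\sum_t\big[J(\pi_E,f_t)-J(\pi_t,f_t)\big]+H\sqrt{\frac{2L}{N}}+2H\sqrt{\frac{2L}{T}}.\tag{5}$$
Substituting (4) gives the stated bound. The total failure probability is at most $7\delta/8$. ∎

### A.3 Proof of Theorem 3.6

**The variant.** Committee members are now encoders. For each target $C\in\Phi^k$, maintain a set of pairs $(\phi,g)$, where $g$ is a head for $C$. Prune these pairs against one another as in Section 3.4, with threshold $e^{2L'}$, always scoring them on the target $C$.

Let $S_t$ contain the encoders that have a surviving head for every target, and let $\rho_t$ be uniform on $S_t$. Member $\phi$ predicts $C$ with the uniform average of its surviving heads for $C$. The committee is redrawn at every step, and the rest of Algorithm 1 is unchanged.

**The analysis.** For a triple $\omega=(\phi,C,g)$, put
$$\mathrm{err}_\omega(x,a)=D\big(g(\phi(x),a),P_C(\cdot\mid x,a)\big).$$
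The proof of Lemma A.1 applies to each target, with a union bound over at most $HM|\Phi|^{k+1}$ choices of step and triple. Except with probability $\delta/8$, all correct pairs survive, so $\phi^\star\in S_t$ for every $t$. On the same event, for every $h<H$, each triple that survives the demonstrations satisfies
$$\mathbb E_{d_h^{\pi_E}}\mathrm{err}_\omega\le\frac{2L'}{N},\qquad\sum_{t:\,\omega\text{ present}}\mathbb E_{d_h^{\pi_t}}\mathrm{err}_\omega\le2L'+1.$$

The next committee is independent of the current one. By convexity of total variation and Jensen's inequality, Lemma 3.4 therefore applies in round $t$ with
$$\epsilon_\phi^2=2\,\mathbb E_{C\sim\rho_t^k}\,\mathbb E_g\,\mathrm{err}_{(\phi,C,g)},$$
where $g$ is uniform over the surviving heads. The expert term is at most $4L'/N$, as before.

For the learner term, let $w_t(\omega)$ be the probability of $\omega$ under $\phi\sim\rho_t$, $C\sim\rho_t^k$ and uniform $g$. Apply Lemma A.2 to the heads of each fixed $(\phi,C)$, and then to the nested sets $S_t^{k+1}$. This gives
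$$\sum_\omega\max_tw_t(\omega)\le(1+\ln M)\big(1+(k+1)\ln|\Phi|\big)\le4L'^2.$$
Consequently,
$$\sum_t\mathbb E_{d_h^{\pi_t}}\mathbb E_{\phi\sim\rho_t}\epsilon_\phi^2\le2(2L'+1)\cdot4L'^2\le24L'^3.$$
By Lemma 3.4, the expert-relative regret is at most $2H^2T\sqrt{kL'/N}+5H^2\sqrt{A^{1/k}L'^3T}$. Substituting this into (5), with $L'$ in place of $L$, completes the proof. ∎
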